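\documentclass{article}
\usepackage{a4wide,amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{The exact error of sparse linear regression under $L$-subexponential and heavier-tailed covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under isotropic $L$-subexponential covariates and noise with second moment at most $\sigma^2$, the $\ell_1$-penalized Huber regression is known to have error of order $L^3\sigma r$, where $r=\sqrt{s\log(d/s)/n}+\sqrt{\log(1/\delta)/n}$. We determine the exact constant. When $r$ and $s/d$ are small, the same estimator, suitably tuned, has error at most $(\sqrt2+o(1))\sigma r$ with probability $1-\delta$. At every such confidence level this is optimal, even for Gaussian covariates. More generally, for every isotropic law of the covariates with $p>2$ bounded directional moments and every noise with finite Fisher information $\I$, the minimax error at confidence $1-\delta$ is $(1+o(1))\sqrt{2/\I}\,r$. It is attained without knowing either law. It is attained in polynomial time if the covariates are subexponential, or if $\log(1/\delta)\le n^\gamma$ with $\gamma<1/2-1/p$.
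\end{abstract}

\section{Introduction}
We observe $\{x_i,y_i\}_{i=1}^n$ from the model
\begin{align}
y_i=x_i^\top\beta^*+\xi_i,\quad i=1,\dots,n,
\end{align}
where $\beta^*\in\R^d$ has at most $s$ nonzero entries. The covariates $x_i$ are i.i.d., and the noises $\xi_i$ are i.i.d.\ and independent of the covariates. For $\delta\in(0,1/2]$, write
\begin{align}
r_{d,s}=\sqrt{\frac{s\log(d/s)}{n}},\quad r_\delta=\sqrt{\frac{\log(1/\delta)}{n}},\quad r=r_{d,s}+r_\delta .
\end{align}
For standard Gaussian covariates and Gaussian noise of variance $\sigma^2$, an error of order $\sigma r$ is attainable with probability $1-\delta$ \cite{BLT}. Sasai \cite{Sas} showed that this order survives when the covariates are only isotropic and $L$-subexponential and $\E\xi_i^2\le\sigma^2$. For small $r$, the $\ell_1$-penalized Huber regression satisfies
\begin{align}\label{old}
\|\hat\beta-\beta^*\|_2\le 2880\,(c_1+c_2+c_s)L^3\sigma r
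\end{align}
with probability $1-2\delta$, where $c_1,c_2,c_s$ are unspecified numerical constants. Such a bound leaves open how much accuracy the heavy tails really cost.

We show that, to first order, they cost nothing. As $r\to0$ and $s/d\to0$, the factor in front of $\sigma r$ in \eqref{old} can be replaced by $\sqrt2+o(1)$, and one estimator achieves this for all $s$ and $\delta$ at once. We then weaken subexponentiality to any number $p>2$ of moments and drop the moment condition on the noise. The smallest error that can be guaranteed with probability $1-\delta$ turns out to be
\begin{align}\label{exact}
(1+o(1))\,\frac{\sqrt{2s\log(d/s)}+\sqrt{2\log(1/\delta)}}{\sqrt{n\,\I}},
\end{align}
where $\I$ is the Fisher information of the noise. The law of the covariates does not appear in \eqref{exact}. Their coordinates may be dependent, and the two terms in the numerator may have any relative size.

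\section{Related work, estimation methods and key ideas}
\subsection{Some definitions}
\begin{definition}[Conditions on the covariates]
A random vector $x\in\R^d$ is isotropic if $\E x=0$ and $\E xx^\top=I$. An isotropic $x$ has $(p,K)$-bounded moments if $\E|\langle x,v\rangle|^p\le K^p$ for all unit vectors $v$. It is $L$-subexponential if $\|\langle x,v\rangle\|_{\psi_1}\le L$ for all unit $v$, where $\|Y\|_{\psi_1}=\inf\{a>0:\E e^{|Y|/a}\le2\}$.
\end{definition}
Since $\E|Y|^q\le2\,q!\,\|Y\|_{\psi_1}^q$, an $L$-subexponential vector has $(3,3L)$-bounded moments.

\begin{definition}[Fisher information]
We put $\I=\sup_\psi\E[2\psi'(\xi)-\psi(\xi)^2]$, where $\psi$ ranges over the continuously differentiable functions of compact support.
\end{definition}
By \cite[Theorem 4.2]{HR}, $\I<\infty$ if and only if $\xi$ has an absolutely continuous density $f$ with $\int(f')^2/f<\infty$, and then $\I$ equals this integral. Gaussian noise of variance $\sigma^2$ has $\I=\sigma^{-2}$.

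We write $\phi_a(u)=\max\{-a,\min\{u,a\}\}$ for clipping and $\soft_a(u)=u-\phi_a(u)$ for soft thresholding. Both act on vectors coordinatewise. For $J\subset\{1,\dots,d\}$, $\R^J$ is the space of vectors supported on $J$, and $v_J$ is the projection of $v$ onto it. The number of nonzero entries of $v$ is $\|v\|_0$.

\subsection{Related work}
Least squares under subexponential covariates was analyzed in \cite{SBR,GK}. The result \eqref{old} removed a logarithmic factor from the sample size required there. For covariates with finitely many moments, efficient estimators based on clipping or on robust gradients appear in \cite{FWZ,SF,ZZZW}, and median-of-means estimators appear in \cite{LL,Dep}. Robust estimators that adapt to $s$ are studied in \cite{MNW,SF2}. All these bounds hold up to constant factors.

The exact constants that we know of concern Gaussian models. Su and Cand\`es \cite{SC} proved that $\sqrt2\sigma r_{d,s}$ is the minimax error in probability for Gaussian covariates and Gaussian noise when $s/d\to0$ and $(s\log d)/n\to0$. They also proved that SLOPE \cite{Bog} attains it. Bellec \cite{Bel} obtained sharp bounds for the lasso under Gaussian noise, where Gaussian concentration supplies the dependence on $\delta$. Guo, Ghosh, Weng and Maleki \cite{GGWM} found the exact minimax mean squared error in the Gaussian model when $r_{d,s}\to0$ and $s/d\to0$. Ma, Verchand and Samworth \cite{MVS} determined the minimax $(1-\delta)$-quantile up to constants. We are not aware of a lower bound that is exact in both terms of \eqref{exact}, even in the Gaussian model.

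\subsubsection{Other related work}
We use several existing ideas. Clipping the covariates comes from \cite{FWZ}, and \cite{SF} combined it with the Huber loss. Our curvature bound follows the scheme of \cite{SZF,Sas}. The comparison of a penalized estimator with soft thresholding is as in \cite{SC,Bel}.

A one-step correction with an estimated score is the classical route to efficiency in fixed dimension \cite{Bic}. Estimating the score by a quadratic criterion, in particular with splines, goes back to \cite{Cox,Jin}. See \cite{FKXS,Loh} for recent work on efficiency in regression. One of our pilot estimators is a variant of regression depth \cite{Gao}.

Sharp constants for a heavy-tailed mean originate in \cite{Cat}, and \cite{GHP} studies the loss incurred when directional estimates are combined. Our way around this loss is in the spirit of Kalton's theorem \cite{Kal} that quasi-linear functionals on a Hilbert space are close to linear ones. The lower bound uses the usual block prior (see \cite{SC}), the device of revealing part of the support \cite{SCe}, and Chernoff's testing exponent \cite{Che}.

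\subsection{Estimation methods and key ideas}\label{sec:method}
Fix an accuracy $\e\in(0,1/100]$ and put
\begin{align}
t=\log\frac1\delta,\quad N=\frac{s}{r^2},\quad M=\Big\lceil\log\frac1r\Big\rceil,\quad
\ell=\max\Big\{\log\frac ds,\frac{\e^2t}{s}\Big\},\quad \lambda=(1+7\e)\sqrt{\frac{2\ell}{n}}.
\end{align}
The covariates always have $(p,K)$-bounded moments with $p>2$. We distinguish three cases.
\begin{itemize}
\item[(E)] The covariates are $L$-subexponential. We put $z_i=x_i$.
\item[(M)] For a fixed $\gamma\in(0,\frac12-\frac1p)$, we have $\min\{s,t/\log(d/s)\}\le N^\gamma$. We put $z_i=\phi_{N^{1/p}}(x_i)$.
\item[(G)] Nothing further is assumed.
\end{itemize}
If $\log(d/s)\ge4$, then (M) holds whenever $t\le n^\gamma$. Indeed, for $r_\delta\le r_{d,s}$ we have $N\ge n/(4\log(d/s))$, so $t/\log(d/s)\le N^\gamma$. For $r_\delta>r_{d,s}$ we have $N\ge sn/(4t)$ and $s\le t/4$, so $s\le N^\gamma$.

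\paragraph{Penalized Huber regression.}
Let $H(u)=u^2/2$ for $|u|\le1$ and $H(u)=|u|-1/2$ otherwise. In cases (E) and (M), we consider
\begin{align}\label{huber}
\hat\beta\in\argmin_{\beta\in\R^d}\Big\{\frac1n\sum_{i=1}^n\theta^2H\Big(\frac{y_i-z_i^\top\beta}{\theta}\Big)+\pen(\beta)\Big\}.
\end{align}
In case (E) with an $\ell_1$ penalty, this is the estimator of \cite{Sas}.

\paragraph{Three-step estimator.}
We describe it for noise scale $\sigma=1$ (see Assumption \ref{ass}). In general, divide the responses by $\sigma$ and multiply the output by $\sigma$. Split the sample into three parts of sizes $n_1=n_2=\lfloor\e n\rfloor$ and $n_3=n-2n_1$. Let $\mathsf b=\chi*\chi*\chi$ be the quadratic B-spline, where $\chi$ is the indicator of $[-\frac12,\frac12]$, and let
\begin{align*}
\Psi_M=\Big\{u\mapsto\sum_{|k|\le M^2}c_k\,\mathsf b(Mu-k)\ :\ |c_k|\le M\Big\}.
\end{align*}

\emph{Step 1 (pilot, first part).} In cases (E) and (M), let $\tilde\beta$ solve \eqref{huber} with $\theta=3$ and $\pen=3\lambda\|\cdot\|_1$, all quantities being computed for the sample size $n_1$. In case (G), form the differences $(x_i',y_i')=(x_{2i}-x_{2i-1},y_{2i}-y_{2i-1})$ for $i\le n_0=\lfloor n_1/2\rfloor$, and let
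\begin{align}\label{depth}
\tilde\beta\in\argmin_{\|\beta\|_0\le s}\ \max_{\|v\|_0\le2s}\frac1{n_0}\sum_{i=1}^{n_0}\sgn(y_i'-\langle x_i',\beta\rangle)\sgn\langle x_i',v\rangle .
\end{align}
Put $\hat\xi_i=y_i-x_i^\top\tilde\beta$.

\emph{Step 2 (score, second part).} Let $\hat\psi$ maximize the average of $2\psi'(\hat\xi_i)-\psi(\hat\xi_i)^2$ over $\Psi_M$. Let $\hat\I$ be the maximum and $\hat A$ the average of $\hat\psi'(\hat\xi_i)$. If $\hat\I=0$, output $\tilde\beta$. Otherwise put $\hat\sigma=\hat\I^{-1/2}$ and $a_i=\hat\psi(\hat\xi_i)/(\hat A\hat\sigma)$.

\emph{Step 3 (correction, third part).} Output
\begin{align}\label{three}
\hat\beta=\soft_{\hat\sigma\lambda}(\tilde\beta+\hat\sigma\hat\mu).
\end{align}
In cases (E) and (M), $\hat\mu=n_3^{-1}\sum a_iz_i$. In case (G), define
\begin{align}\label{local}
\hat m(v)=\frac1{n_3}\sum\phi_{r^{-2/p}}\big(a_i\langle x_i,v\rangle\big),\qquad
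\hat\mu^J\in\argmin_{\nu\in\R^J}\ \max_{v\in\R^J,\,\|v\|_2\le1}|\hat m(v)-\langle\nu,v\rangle| .
\end{align}
Let $\tilde S$ be the support of $\tilde\beta$ and $k_*=(\lceil\e^{-2}\rceil+1)s$. Choose $\hat T$ to maximize $\|\hat\mu^T\|_2$ over $T\subset\tilde S^c$ with $|T|=k_*$, and take $\hat\mu=\hat\mu^{\tilde S\cup\hat T}$.

In cases (E) and (M), both methods require only convex programs of polynomial size. Case (G) uses an exhaustive search.

\paragraph{Key ideas.}
Gaussian concentration is not available, and chaining loses constants. We use only one-dimensional tail bounds, which are sharp because the multipliers are bounded. In a union bound over supports, each extra coordinate adds about $2\ell/n$ to the squared norm of the gradient. Thresholding at $\lambda$ subtracts the same amount, and only $2t/n$ remains. By running this argument in separate groups of coordinates, we need the tail bounds only in directions of sparsity about $t/\ell+\log s$. This is why clipping is enough in case (M), however large $s$ is.

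In case (G), the directional means $\hat m(v)$ have sharp tails but are not linear in $v$. We show that on every small support they are within $o(r)$ of a linear function.

For the lower bound, a signal of norm just below $\sqrt{2/\I}\,r_{d,s}$ cannot be located at all. With probability larger than $\delta$, the noise hides a further length of almost $\sqrt{2/\I}\,r_\delta$. Hence the two terms add.

\section{Main results and key propositions}
We state three theorems and then the propositions on which they rest. All proofs are in the Appendix.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] The $x_i$ are i.i.d., isotropic, and have $(p,K)$-bounded moments for some $p>2$.
\item[(ii)] The $\xi_i$ are i.i.d., independent of the covariates, and $\Pb(|\xi_i|\le2\sigma)\ge3/4$.
\end{itemize}
\end{assumption}
Condition (ii) follows from $\E\xi_i^2\le\sigma^2$, and every law satisfies it for some $\sigma$. Condition (i) cannot be relaxed to $p=2$, since all $n$ covariates could then vanish with probability close to one. Our sample size condition is
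\begin{align}\label{small}
\max\{r,\ s/d\}\le c .
\end{align}
Unless stated otherwise, $c>0$ is a sufficiently small constant that depends only on $\e,p,K$, and on $L$ in case (E) or $\gamma$ in case (M).

\begin{theorem}\label{t:huber}
Let Assumption \ref{ass} hold with $\E\xi_i^2\le\sigma^2$, and let $\theta=2\sigma/\sqrt\e$.
\begin{itemize}
\item[(a)] In case (E) or (M), let $\pen=\sigma\lambda\|\cdot\|_1$. Under \eqref{small}, with probability at least $1-\delta$, every solution of \eqref{huber} satisfies
\begin{align}\label{new}
\|\hat\beta-\beta^*\|_2\le(\sqrt2+30\e)\,\sigma\,(r_{d,s}+r_\delta)
\end{align}
and $\|\hat\beta-\beta^*\|_1\le3\e^{-2}\sqrt s\,\|\hat\beta-\beta^*\|_2$.
\item[(b)] In case (E), fix an integer $\bar s$ and let $\pen(\beta)=\sigma\sum_j\lambda_j|\beta|_{(j)}$, where $|\beta|_{(1)}\ge|\beta|_{(2)}\ge\cdots$ are the sorted absolute entries and $\lambda_j=(1+7\e)\sqrt{2\log(d/\min\{j,\bar s\})/n}$. For every $s\le\bar s$ and every $\delta$ with $\max\{r_{d,\bar s}+r_\delta,\bar s/d\}\le c$, the bound \eqref{new} holds with probability at least $1-\delta$.
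\end{itemize}
\end{theorem}

Define $\I_M=\sigma^{-2}\max_{\psi\in\Psi_M}\E[2\psi'(\xi/\sigma)-\psi(\xi/\sigma)^2]$.

\begin{theorem}\label{t:three}
Let Assumption \ref{ass} and \eqref{small} hold. In each of the cases (E), (M) and (G), with probability at least $1-\delta$, the estimator \eqref{three} satisfies
\begin{align}
\|\hat\beta-\beta^*\|_2\le(\sqrt2+30\e)\,\I_M^{-1/2}\,(r_{d,s}+r_\delta).
\end{align}
Here $\I_M^{-1/2}\le5\sigma$, and $\I_M\to\I$ as $r\to0$ for every fixed noise law. If $\E\xi_i^2\le\sigma^2$, then $\sigma^2\I_M\ge1-CM^{-1/2}$ with a numerical constant $C$.
\end{theorem}

\begin{theorem}\label{t:lower}
Fix a noise law with $\I<\infty$. Let Assumption \ref{ass}(i) and \eqref{small} hold, where $c$ now depends on $\e,p,K$ and the noise law. For every estimator $\hat\beta$, even one that knows the laws of the covariates and of the noise,
\begin{align}
\sup_{\|\beta^*\|_0\le s}\Pb\Big(\|\hat\beta-\beta^*\|_2\ge(1-3\e)\sqrt{2/\I}\,(r_{d,s}+r_\delta)\Big)>\delta .
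\end{align}
\end{theorem}

Theorem \ref{t:huber}(a) in case (E) has the estimator and the distributional assumptions of \eqref{old}. The parameter $L$ has left both the bound and the tuning. In part (b), the tuning does not involve $s$ or $\delta$ either. Theorem \ref{t:lower} with Gaussian noise shows that $\sqrt2$ cannot be lowered, for any admissible law of the covariates. Theorems \ref{t:three} and \ref{t:lower}, with $\e\to0$ slowly, give \eqref{exact}. If $\I=\infty$, the error is $o(r)$.

The constant $c$ is small and we have not optimized it. If $3\le d/s<1/c$, one can append independent Rademacher coordinates to the covariates and still obtain an error of order $\sigma r$, but we claim no exact constant there. We also make no claim of polynomial time in case (G).

Fix a set $S$ of size $s$ that contains the support of $\beta^*$, and put
\begin{align*}
W_a(g)=\Big(\|g_S\|_2^2+\sum_{j\notin S}(|g_j|-a)_+^2\Big)^{1/2},\qquad\lambda'=(1+6\e)\sqrt{2\ell/n}.
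\end{align*}
From now on, $C$ denotes positive constants that depend on the same parameters as $c$ and may vary between occurrences. The symbol $\omega$ denotes any quantity bounded in absolute value by $Cr^{1/C}$. Thus $M^C\omega=\omega$, and each $\omega$ is as small as we wish when $c$ is small. Propositions \ref{p:grad}--\ref{p:lin} assume Assumption \ref{ass} with $\sigma=1$, and \eqref{small}.

\begin{proposition}\label{p:grad}
Let $(1-2\e)n\le n'\le n$, and let $(a_i,x_i)$, $i\le n'$, be i.i.d.\ pairs such that
\begin{align}\label{mult}
|a_i|\le M^2,\qquad\E a_i^2\langle x_i,v\rangle^2\le1+\e\quad\text{for all unit }v.
\end{align}
Put $\mu=\E a_ix_i$. In cases (E) and (M), with probability at least $1-\delta/10$,
\begin{align*}
W_{\lambda'}\Big(\frac1{n'}\sum_{i=1}^{n'}a_iz_i-\mu\Big)\le\sqrt2\,r_\delta+9\e r .
\end{align*}
\end{proposition}

\begin{proposition}\label{p:curv}
In case (E) or (M), let $\theta\ge3$, $\pi=\Pb(|\xi_i|\le\theta-1)$ and $\tilde\xi_i=y_i-z_i^\top\beta^*$. Define $B$ by $K^pB^{2-p}=\e$. With probability at least $1-\delta/10$,
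\begin{align*}
Q(h):=\frac1n\sum_{i=1}^n\big(\phi_\theta(\tilde\xi_i)-\phi_\theta(\tilde\xi_i-z_i^\top h)\big)z_i^\top h\ \ge\ (\pi-2\e)\|h\|_2\min\{\|h\|_2,1/B\}
\end{align*}
for all $h$ with $\sqrt{\ell/n}\,\|h\|_1\le2\e^{-1}r\|h\|_2$. In case (E), the same holds with $\log(d/s)$ in place of $\ell$.
\end{proposition}

The next proposition replaces Proposition \ref{p:grad} in case (G).

\begin{proposition}\label{p:lin}
Let $\hat m$ and $\hat\mu^J$ be given by \eqref{local} for $n_3$ i.i.d.\ pairs satisfying \eqref{mult}. Let $\mu=\E a_ix_i$, and let $\rho_J$ be the minimum in \eqref{local}. With probability at least $1-\delta/5$, every $J$ with $|J|\le k_*+2s$ satisfies $\rho_J\le\omega r$ and, if $J\supset S$,
\begin{align*}
W_{\lambda'}(\hat\mu^J-\mu_J)\le\sqrt2\,r_\delta+9\e r .
\end{align*}
\end{proposition}

The last proposition serves the lower bound. Shifts of a density with $\I<\infty$ can have infinite Kullback--Leibler divergence, which is why part (b) modifies the reference density.

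\begin{proposition}\label{p:renyi}
Let $f$ be a density with $\I=1$. The following hold uniformly over random variables $U$ with $\E U^2=1$ and $\E|U|^p\le K^p$.
\begin{itemize}
\item[(a)] For fixed $\alpha\in(0,1)$, as $b\downarrow0$,
\[\E\int f(y-bU)^\alpha f(y)^{1-\alpha}dy=1-(1+o(1))\,\alpha(1-\alpha)b^2/2.\]
\item[(b)] For fixed $\alpha\in(1,p/2)$, there are positive densities $\bar f_b$, not depending on $U$, such that for all small $b>0$,
\[\E\int f(y-bU)^\alpha\bar f_b(y)^{1-\alpha}dy\le1+(1+\e)\,\alpha(\alpha-1)b^2/2.\]
\end{itemize}
\end{proposition}

\appendix
\section{Proofs of the main propositions}
\subsection{Preparation}
In all upper bounds we take $\sigma=1$ by rescaling. We take $c$ so small that $\log(d/s)\ge\e^{-2}\log(6e/\e)$. The definitions give
\begin{align}\label{rel}
\begin{gathered}
d\le se^\ell,\qquad t\le\e^{-2}s\ell,\qquad s\ell\le nr^2\le(1+\e^{-1})^2s\ell,\\
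r^{-2}\le N\le n/\ell\le CN,\qquad\lambda\sqrt s\le\sqrt2\,r_{d,s}+10\e r .
\end{gathered}
\end{align}
Let $(x,z,\xi)$ denote a generic observation. In cases (E) and (M), Markov's inequality gives, for each coordinate $j$,
\begin{align}\label{clip}
\Pb\big((x-z)_j\ne0\big)\le\frac{K^p}N,\quad\E|(x-z)_j|\le K^pN^{\frac1p-1}=\frac{\omega}{\sqrt N},\quad\E(x-z)_j^2\le K^pN^{\frac2p-1}.
\end{align}
Hence the event $O=\{z_S\ne x_S\}$ has probability at most $K^pr^2$, and $\tilde\xi=\xi$ outside $O$.

The quantity $W_a(g)$ is the Euclidean distance from $g$ to $\{u:u_S=0,\|u\|_\infty\le a\}$. It is therefore nonincreasing in $a$, and
\begin{align}\label{W}
W_{a+\|u\|_\infty}(g+u+u')\le W_a(g)+\|u'\|_2,\qquad\langle g,h\rangle\le W_a(g)\|h\|_2+a\|h_{S^c}\|_1 .
\end{align}

\begin{lemma}\label{l:tail}
There is a numerical constant $c_0>0$ with the following property. Let $Y_1,\dots,Y_{n'}$ be i.i.d., where $(1-2\e)n\le n'\le n$ and $\E Y_i^2\le1+1.5\e$, and let $u>0$. Suppose that either $|Y_i|\le B$ and $B\sqrt{u/n}\le c_0\e$, or $\|Y_i\|_{\psi_1}\le B$, $B\ge1$ and $B^3\sqrt{u/n}\le c_0\e$. Then
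\[\Pb\Big(\frac1{n'}\sum_i(Y_i-\E Y_i)>(1+2\e)\sqrt{2u/n}\Big)\le e^{-u}.\]
\end{lemma}
\begin{proof}
Put $\vartheta=\sqrt{2u/n}$ and $\bar Y=Y_1-\E Y_1$. For $q\ge3$, $\E|\bar Y|^q$ is at most $2(2B)^{q-2}$ in the first case and $2\,q!(2B)^q$ in the second. In both cases $\sum_{q\ge3}\vartheta^q\E|\bar Y|^q/q!\le0.05\,\e\vartheta^2$ if $c_0$ is small. Thus $\log\E e^{\vartheta\bar Y}\le(1+1.6\e)\vartheta^2/2$. By Markov's inequality, the probability is at most $\exp(-(1-2\e)(1+2.4\e)u)\le e^{-u}$.
\end{proof}

\begin{lemma}\label{l:net}
Let $S'$ and $D$ be disjoint sets of coordinates, $s'\ge\max\{1,|S'|\}$, $t'>0$, and $k\ge1$ an integer. Let $l_0\ge l_1\ge\dots\ge\e^{-2}\log(6e/\e)$ satisfy $|D|\le(s'+j)e^{l_j}$ for all $j$. Put
\[u_j=t'+\e^2s'l_0+(1+\e^2)jl_j,\qquad\nu_j=(1+\e)(1+4\e)\sqrt{2l_j/n}.\]
For $T\subset D$, fix an $\e$-net $\mathcal N_T$ of the unit sphere of $\R^{S'\cup T}$ with at most $(3/\e)^{s'+|T|}$ points.
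\begin{itemize}
\item[(a)] Let $\zeta(v)$ be random variables such that $\Pb(\zeta(v)>(1+2\e)\sqrt{2u_j/n})\le e^{-u_j}$ for all $j\le k$ and all unit $v$ with $\|v\|_0\le s'+k$. With probability at least $1-e^{-t'}$, we have $\zeta(v)\le(1+2\e)\sqrt{2u_{|T|}/n}$ for all $T\subset D$ with $|T|\le k$ and all $v\in\mathcal N_T$.
\item[(b)] Suppose that $l_j=l_k$ for $j\ge k$ and $2\e kl_k>u_0$. Let $D'\subset D$, and let $g$ satisfy $\langle g,v\rangle\le(1+2.5\e)\sqrt{2u_{|T|}/n}$ for all $T\subset D'$ with $|T|\le k$ and all $v\in\mathcal N_T$. If $g_{(1)}\ge g_{(2)}\ge\cdots$ are the sorted absolute entries of $g$ on $D'$, then
\[\|g_{S'}\|_2^2+\sum_j(g_{(j)}-\nu_j)_+^2\le2(1+4\e)^2u_0/n .\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $\binom{|D|}j\le(s'+j)^je^{jl_j}/j!\le e^{s'+j+jl_j}$. The failure probability is thus at most
\[e^{-t'}\sum_{j\ge0}(3e/\e)^{s'+j}e^{-\e^2(s'l_0+jl_j)}\le e^{-t'}\sum_{j\ge0}2^{-s'-j}\le e^{-t'}.\]

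(b) The net property gives $\|g_{S'\cup T}\|_2\le(1-\e)^{-1}\max_{v\in\mathcal N_T}\langle g,v\rangle\le(1+4\e)\sqrt{2u_{|T|}/n}$. Suppose that $j=0$, or that $1\le j\le k$ and $g_{(j)}>\nu_j$. Let $T$ index the $j$ largest absolute entries on $D'$. Since $(a-\nu)^2\le a^2-\nu^2$ for $a\ge\nu\ge0$,
\[\|g_{S'}\|_2^2+\sum_{i\le j}(g_{(i)}-\nu_j)^2\le\|g_{S'\cup T}\|_2^2-j\nu_j^2\le2(1+4\e)^2(u_0-2\e jl_j)/n .\]
The right side is negative for $j=k$, so $g_{(j)}\le\nu_j$ for all $j\ge k$. Now take the largest $j$ with $g_{(j)}>\nu_j$, or $j=0$ if there is none, and use $\nu_i\ge\nu_j$ for $i\le j$.
\end{proof}

\begin{lemma}\label{l:vc}
Let $P'$ be the empirical measure of $n'\in[\e n/3,n]$ i.i.d.\ points with law $P$ on $\R^{d+1}$, and let $s\le k\le Cs$. Let $\mathcal A$ be the class of Boolean combinations of four half-spaces whose normals have at most $k$ nonzero entries. With probability at least $1-\delta/10$, all $A\in\mathcal A$ satisfy
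\[|P'(A)-P(A)|\le C\sqrt M\,r,\qquad P'(A)\le2P(A)+CMr^2 .\]
\end{lemma}
\begin{proof}
Let $\mathbb S$ be the largest number of subsets that $\mathcal A$ cuts out of $2n'$ points. The Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL} state that, with probability at least $1-2\delta'$,
\[|P'(A)-P(A)|^2\le4\max\{P(A),P'(A)\}\,\frac{\log\mathbb S+\log(4/\delta')}{n'}\qquad\text{for all }A\in\mathcal A.\]
Half-spaces on $k$ given coordinates have VC dimension $k+1$. Counting supports and using Sauer's lemma, we get $\log\mathbb S\le Cs\log(d/s)+Cs\log(en/s)$. This is at most $CMnr^2$ because $s\le nr^2$. Taking $\delta'=\delta/20$ gives both claims.
\end{proof}

\begin{lemma}\label{l:spline}
Let $M\ge26$. Every $\psi\in\Psi_M$ vanishes outside $[-2M,2M]$ and satisfies $|\psi|\le M$ and $|\psi'|\le2M^2$. Both $\psi'$ and $\psi^2$ are $4M^3$-Lipschitz. Moreover, $1/25\le\I_M\le4M^2$, and $\I_M\to\I$ as $M\to\infty$. If $\E\xi^2\le1$, then $\I_M\ge1-CM^{-1/2}$ with a numerical $C$.
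\end{lemma}
\begin{proof}
The integer translates of $\mathsf b$, and those of the hat function $\chi*\chi$, are nonnegative and sum to one. Also
\[\psi'(u)=M\sum_k(c_{k+1}-c_k)\,(\chi*\chi)(Mu-k-\tfrac12).\]
This gives the bounds on $\psi$, and $\I_M\le\min\{4M^2,\I\}$.

Let $F$ vanish outside $[-M,M]$ with $|F|\le M$, and take $c_k=F(k/M)$. Then $\psi(u)$ is an average of values of $F$ on $[u-2/M,u+2/M]$, and $\psi'(u)$ is an average of difference quotients of $F$ on that interval. For a fixed continuously differentiable $F$ of compact support, $\psi\to F$ and $\psi'\to F'$ uniformly. Hence $\I_M\to\I$.

Next let $F$ be odd, with $F(u)=u$ on $[0,R]$, affine on $[R,M]$, and $F(M)=0$. Then $\psi'=1$ on $[1-R,R-1]$, $\psi'\ge-R/(M-R)$ everywhere, and $|\psi(u)|\le\min\{R,|u|+2/M\}$. With $R=3$, the function $\psi/12$ gives $\I_M\ge\frac16(\frac34-\frac3{M-3})-\frac1{16}\ge\frac1{25}$. If $\E\xi^2\le1$, then $R=\sqrt M$ gives
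\[\I_M\ge2\Big(1-\frac1{(R-1)^2}-\frac R{M-R}\Big)-\Big(1+\frac2M\Big)^2\ge1-CM^{-1/2}.\qedhere\]
\end{proof}

\subsection{Proof of Proposition \ref{p:grad}}
Let $g=\frac1{n'}\sum_i(a_iz_i-\E a_iz_i)$, and put
\[t_1=t+\log(10s),\quad m=\max\Big\{1,\Big\lfloor\frac{\e^2s\ell}{t_1+\ell}\Big\rfloor\Big\}\le s,\quad s'=\frac{2s}m,\quad t'=t+\log(10m).\]
Split $S$ into $m$ groups $S_1,\dots,S_m$ of size at most $s'$. Split $S^c$ into $m$ groups $D_1,\dots,D_m$ of size at most $2d/m\le s'e^\ell$. We apply Lemma \ref{l:net} to each pair $(S_q,D_q)$, with $l_j=\ell$, $k=\lceil u_0/(\e\ell)\rceil$ and $\zeta(v)=\langle g,v\rangle$.

Let $k_0=1+t/\ell+\log s$. Since $s'\le4\e^{-2}(1+t_1/\ell)$, the lemma involves only unit vectors with $\|v\|_0\le Ck_0$ and levels $u\le Ck_0\ell$. For these, we check Lemma \ref{l:tail} with $Y_i=a_i\langle z_i,v\rangle$.

In case (E), $\E Y_i^2\le1+\e$ and $\|Y_i\|_{\psi_1}\le B:=CM^2$. By \eqref{rel}, $k_0\le Cs$. So $u\le Cnr^2$ and $B^3\sqrt{u/n}=\omega$.

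In case (M), $t/\ell\le\e^{-2}\min\{s,t/\log(d/s)\}$ and $s\le N$, so $k_0\le CN^\gamma$. By \eqref{clip},
\[\E\langle x-z,v\rangle^2\le\|v\|_1^2K^pN^{2/p-1}\le CN^{\gamma+2/p-1}=\omega .\]
Hence $\E Y_i^2\le1+1.5\e$. Further, $|Y_i|\le B:=CM^2N^{1/p}\sqrt{k_0}$ and $u/n\le Ck_0/N$. Therefore $B\sqrt{u/n}\le CM^2N^{1/p+\gamma-1/2}=\omega$.

In both cases, with probability at least $1-me^{-t'}=1-\delta/10$, Lemma \ref{l:net}(b) applies in every group. Summing over the groups gives $W_{\nu_0}(g)^2\le2(1+4\e)^2(mt'+2\e^2s\ell)/n$. If $m=1$, then $mt'\le t+\e^2s\ell$. If $m>1$, then $mt'\le mt_1\le\e^2s\ell$. Thus
\begin{align}\label{Wbound}
W_{\nu_0}(g)\le(1+4\e)\sqrt{2(t+3\e^2s\ell)/n}\le\sqrt2\,r_\delta+9\e r .
\end{align}
Finally, $\|\E a_iz_i-\mu\|_\infty\le\omega/\sqrt N\le\lambda'-\nu_0$ by \eqref{clip} and \eqref{rel}. The claim follows from \eqref{W}.\qed

\subsection{Proof of Proposition \ref{p:curv}}
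Every summand of $Q(h)$ is nonnegative. If $|\tilde\xi_i|\le\theta-1$, the $i$th summand is at least $|z_i^\top h|\min\{|z_i^\top h|,1\}$. For $h\ne0$ and $v=h/\|h\|_2$, it follows that
\[Q(h)\ge\|h\|_2\min\{\|h\|_2,1/B\}\,\frac1n\sum_if_i(v),\qquad f_i(v)=\mathbf 1\{|\tilde\xi_i|\le\theta-1\}\,\phi_B(z_i^\top v)^2 .\]
Put $\vartheta=\sqrt{\ell/n}$, and let $\mathcal V$ be the set of unit vectors with $\vartheta\|v\|_1\le2r/\e$. The function $\phi_B^2$ is $2B$-Lipschitz and bounded by $B^2$. Also $\E\phi_B(x^\top v)^2\ge1-K^pB^{2-p}=1-\e$. By independence, for $v\in\mathcal V$,
\[\E f_i(v)\ge\pi(1-\e)-B^2\Pb(O)-2B\,\E|\langle x-z,v\rangle|\ge\pi-\e-\omega .\]
In case (E) the two subtracted terms vanish. In case (M) we used \eqref{clip} and $\|v\|_1\le Cr\sqrt N$.

Let $\bar z=n^{-1}\sum_i\eta_iz_i$ with independent Rademacher signs $\eta_i$. The bounded differences, symmetrization and contraction inequalities \cite[Chapters 6 and 11]{BLM} give, with probability at least $1-\delta/10$,
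\begin{align}\label{fluct}
\sup_{v\in\mathcal V}\frac1n\sum_i(\E f_i(v)-f_i(v))\le4B\,\E\sup_{v\in\mathcal V}\langle\bar z,v\rangle+B^2\sqrt{\frac{\log(10/\delta)}{2n}} .
\end{align}
Each coordinate $Z$ of $z$ satisfies $\E\cosh(\vartheta Z)\le1+\vartheta^2$. In case (E) this follows from the power series and $\vartheta\le r$. In case (M) it follows from $|\vartheta Z|\le N^{1/p-1/2}\le1$. Hence $\E e^{n\vartheta|\bar z_j|}\le2e^\ell$. Since $u_+^2\le e^u$,
\[\sum_{j=1}^d\E(|\bar z_j|-2\vartheta)_+^2\le\frac{2de^{-\ell}}{n\ell}\le\frac{2s}{n\ell}\le r^2 .\]
For $v\in\mathcal V$ we have $\langle\bar z,v\rangle\le2\vartheta\|v\|_1+\|\soft_{2\vartheta}(\bar z)\|_2$. So the right side of \eqref{fluct} is at most $Cr$, and $n^{-1}\sum_if_i(v)\ge\pi-2\e$ on $\mathcal V$. In case (E) we used only $\log(d/s)\le\ell\le nr^2/s$, which proves the last assertion.\qed

\subsection{Proof of Proposition \ref{p:lin}}
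Put $B=r^{-2/p}$ and $w_i=a_ix_i$. For $\|v\|_2\le1$ we have $\E|\langle w_i,v\rangle|^p\le(M^2K)^p$. Hence
\begin{align}\label{bias}
\Pb(|\langle w_i,v\rangle|>B)\le CM^{2p}r^2,\qquad|\E\hat m(v)-\langle\mu,v\rangle|\le CM^{2p}r^{2-2/p}=\omega r .
\end{align}
By Lemma \ref{l:vc}, with probability at least $1-\delta/10$, the following holds for all such $v$ with $\|v\|_0\le k_*+2s$: the fraction of indices with $|\langle w_i,v\rangle|>B$ is at most $q:=CM^{2p}r^2$.

Fix $J$ and put $F(v)=\hat m(v)-\langle\hat\mu^J,v\rangle$ on the unit ball of $\R^J$. This function is odd and continuous, so its maximum is $\rho_J$. Let $E$ be the compact set of its maximizers, and take $v_1\in E$. There is $v_2\in E$ with $\langle v_1,v_2\rangle\le0$. Otherwise $\langle v_1,\cdot\rangle$ would have a positive lower bound near $E$. Adding a small positive multiple of $v_1$ to $\hat\mu^J$ would then lower the maximum, contrary to \eqref{local}.

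The vector $v_3=(v_1+v_2)/\sqrt2$ lies in the unit ball. Consider $\hat m(v_3)-(\hat m(v_1)+\hat m(v_2))/\sqrt2$ as an average over $i$. A summand vanishes unless one of the three projections of $w_i$ is clipped, and it is always at most $(1+\sqrt2)B$ in absolute value. Therefore
\[\rho_J\ge F(v_3)\ge\sqrt2\,\rho_J-3(1+\sqrt2)Bq,\qquad\text{so}\qquad\rho_J\le18Bq=\omega r .\]

Now apply Lemma \ref{l:net}(a) with $S'=S$, $s'=s$, $D=S^c$, $l_j=\ell$, $t'=t+\log10$, $k=\lceil u_0/(\e\ell)\rceil$ and $\zeta(v)=\hat m(v)-\E\hat m(v)$. For $j\le k$ we have $nr^2/C\le u_j\le Cnr^2$. In particular $B\sqrt{u_j/n}=\omega$, so Lemma \ref{l:tail} supplies the hypothesis. On the resulting event, for $J\supset S$, $T\subset J\setminus S$ with $|T|\le k$, and $v\in\mathcal N_T$, \eqref{bias} gives
\[\langle\hat\mu^J-\mu_J,v\rangle\le\zeta(v)+\rho_J+\omega r\le(1+2.5\e)\sqrt{2u_{|T|}/n}.\]
Lemma \ref{l:net}(b) with $D'=J\setminus S$ yields \eqref{Wbound} for $g=\hat\mu^J-\mu_J$. Since $\nu_0\le\lambda'$, the proof is complete.\qed

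\subsection{Proof of Proposition \ref{p:renyi}}
The function $G=\sqrt f$ is locally absolutely continuous with $\int(G')^2=1/4$. This follows by differentiating $\sqrt{f+a}$ and letting $a\downarrow0$. Let $D(y)=\sup_{h>0}h^{-1}\int_{y-h}^{y+h}|G'|$. Then $D>0$ and $|G(y-h)-G(y)|\le|h|D(y)$. Also $\int D^2<\infty$, because the Hardy--Littlewood maximal operator is bounded on $L^2$.

Take $\eta=0$ in (a) and $\eta\in(0,1]$ in (b). Put $G_b=(G^2+\eta b^2D^2)^{1/2}$ and
\[\Phi(v,w)=\frac{v^{2\alpha}w^{2-2\alpha}-\alpha v^2-(1-\alpha)w^2}{\alpha(\alpha-1)}\ge0 .\]
This function is homogeneous of degree two, and $\Phi(v,w)/(v-w)^2\to2$ as $v/w\to1$. The same ratio is at most $C_\alpha$ in (a) and at most $C_\alpha(1+v/w)^{2\alpha-2}$ in (b). Substitute $v=G(y-bu)$ and $w=G_b(y)$. Then $|v-w|\le b(1+|u|)D(y)$, and in (b) also $v/w\le1+|u|/\sqrt\eta$. Hence
\begin{align}\label{dom}
b^{-2}\Phi\le C_{\alpha,\eta}(1+|u|)^{2\max\{\alpha,1\}}D(y)^2 .
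\end{align}

For almost every $y$, $G$ is differentiable at $y$ and $D(y)<\infty$. If $G(y)>0$, then $v-w=-buG'(y)+o(b)$, so $b^{-2}\Phi\to2u^2G'(y)^2$. If $G(y)=0$, then $G'(y)=0$ and $v=o(b)$, so $b^{-2}\Phi\to\eta D(y)^2/\alpha$. Both limits are uniform over $|u|\le R$, for each $R$. By \eqref{dom} and dominated convergence, the integrals over $y$ also converge uniformly over $|u|\le R$. As $2\max\{\alpha,1\}<p$, the contribution of $|U|>R$ is uniformly small for large $R$. Thus, with $u=U$,
\[b^{-2}\,\E\int\Phi\,dy\to\frac12+\frac\eta\alpha\int_{\{G=0\}}D^2\qquad\text{uniformly in the law of }U.\]
Let $Z=\int G_b^2=1+\eta b^2\int D^2$. The definition of $\Phi$ gives
\[\E\int f(y-bU)^\alpha G_b(y)^{2-2\alpha}dy=\alpha+(1-\alpha)Z+\alpha(\alpha-1)\,\E\int\Phi\,dy .\]
For $\eta=0$ this proves (a). For (b), take $\bar f_b=G_b^2/Z$, which multiplies the integral by $Z^{\alpha-1}$. Use $\alpha+(1-\alpha)Z\le1$ and choose $\eta$ small.\qed

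\section{Proofs of the main theorems}
\subsection{Proof of Theorem \ref{t:huber}(a)}
To cover the pilot as well, we allow any noise satisfying Assumption \ref{ass}(ii) and any $\theta\in[3,2/\sqrt\e]$. The penalty is $\sqrt V\lambda\|\cdot\|_1$, where $1\le V\le9$ and $V\ge\E\phi_\theta(\xi)^2$. Let $h=\hat\beta-\beta^*$. We show that, with probability at least $1-\delta/5$,
\begin{align}\label{general}
\|h\|_2\le\frac{\sqrt V(\sqrt2+20\e)}{\pi-2\e}\,r .
\end{align}
In the theorem, $V=1$ and $\pi\ge1-\e$ by Chebyshev's inequality, so \eqref{general} implies \eqref{new}.

\emph{Step 1.} Put $a_i=\phi_\theta(\tilde\xi_i)/\sqrt V$ and $g=n^{-1}\sum_ia_iz_i$. Recall that $\tilde\xi=\xi$ outside $O$, and that $\E\phi_\theta(\xi)x=0$ by independence. H\"older's inequality gives, for unit $v$,
\[\E a_i^2\langle x_i,v\rangle^2\le1+\theta^2K^2\Pb(O)^{1-2/p}=1+\omega,\qquad|\E a_i\langle x_i,v\rangle|\le2\theta K\,\Pb(O)^{1-1/p}=\omega r .\]
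Also $|a_i|\le\theta\le M^2$. By Proposition \ref{p:grad} and \eqref{W}, $W_{\lambda'}(g)\le\sqrt2\,r_\delta+10\e r$ with probability at least $1-\delta/10$.

\emph{Step 2.} By optimality, $n^{-1}\sum_i\phi_\theta(\tilde\xi_i-z_i^\top h)z_i$ is a subgradient of the penalty at $\hat\beta$. Hence
\begin{align}\label{basic}
Q(h)\le\sqrt V\langle g,h\rangle+\pen(\beta^*)-\pen(\hat\beta).
\end{align}
We have $\|\beta^*\|_1-\|\hat\beta\|_1\le\sqrt s\|h\|_2-\|h_{S^c}\|_1$. Together with Step 1, \eqref{W} and \eqref{rel}, this gives
\begin{align}\label{basic2}
0\le Q(h)/\sqrt V\le(\sqrt2+20\e)\,r\|h\|_2-\e\sqrt{2\ell/n}\,\|h_{S^c}\|_1 .
\end{align}
It follows that $\sqrt{\ell/n}\,\|h\|_1\le2\e^{-1}r\|h\|_2$. By \eqref{rel}, this implies the $\ell_1$ bound of the theorem. It also lets us apply Proposition \ref{p:curv}, which gives
\[(\pi-2\e)\min\{\|h\|_2,1/B\}\le\sqrt V(\sqrt2+20\e)r.\]
Since $\pi\ge3/4$ and $r$ is small, the minimum is $\|h\|_2$. This proves \eqref{general}.\qed

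\subsection{Proof of Theorem \ref{t:huber}(b)}
Put $\bar\ell=\log(d/\bar s)$, $\bar r=r_{d,\bar s}+r_\delta\ge r$ and $g=n^{-1}\sum_i\phi_\theta(\xi_i)x_i$. Then $\E g=0$. Apply Lemma \ref{l:net} with $\zeta(v)=\langle g,v\rangle$, $S'=S$, $s'=s$, $D=S^c$, $t'=t+\log10$ and
\[l_j=\log\frac d{\min\{s+j,\bar s\}},\qquad k=\bar s+\Big\lceil\frac{u_0}{\e\bar\ell}\Big\rceil .\]
For $j\le k$ we have $jl_j\le k\bar\ell$, so $u_j\le Cn\bar r^2$. Lemma \ref{l:tail} therefore applies with $B=\max\{1,\theta L\}$. As $u_0\le t+2\e^2s\log(d/s)$, we get, with probability at least $1-\delta/10$,
\[\Big(\|g_S\|_2^2+\sum_j(g_{(j)}-\nu_j)_+^2\Big)^{1/2}\le\sqrt2\,r_\delta+9\e r .\]
Let $h_{(1)}\ge h_{(2)}\ge\cdots$ be the sorted absolute entries of $h=\hat\beta-\beta^*$ on $S^c$. The rearrangement and Cauchy--Schwarz inequalities give
\[\langle g,h\rangle\le(\sqrt2\,r_\delta+9\e r)\|h\|_2+\sum_j\nu_jh_{(j)} .\]
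The penalty is the maximum of $\sum_j\lambda_j|\beta_{\tau(j)}|$ over permutations $\tau$. For $\hat\beta$, use the permutation that first sorts $|\beta^*|$ on $S$ and then sorts $|h|$ on $S^c$. This gives
\[\pen(\beta^*)-\pen(\hat\beta)\le\Big(\sum_{j\le s}\lambda_j^2\Big)^{1/2}\|h\|_2-\sum_j\lambda_{s+j}h_{(j)} .\]
Since $\sum_{j\le s}\log(d/j)\le s\log(ed/s)$, the first factor is at most $\sqrt2\,r_{d,s}+10\e r$. Moreover $\lambda_{s+j}-\nu_j\ge\e(2\bar\ell/n)^{1/2}$. So \eqref{basic} yields \eqref{basic2} with $V=1$ and $\bar\ell$ in place of $\ell$. In particular, $(\bar\ell/n)^{1/2}\|h\|_1\le2\e^{-1}\bar r\|h\|_2$. The last assertion of Proposition \ref{p:curv}, used with $\bar s$ in place of $s$, gives \eqref{general} as before.\qed

\subsection{Proof of Theorem \ref{t:three}}
The statements about $\I_M$ are in Lemma \ref{l:spline}. Put $\Delta=\beta^*-\tilde\beta$. The events used below fail with total probability at most $\delta/2$.

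\subsubsection{Step 1: the pilot}
We show that $\|\Delta\|_2\le CMr$ with probability at least $1-\delta/5$. In cases (E) and (M), this is \eqref{general} with $V=9$ and sample size $n_1$. Passing from $n$ to $n_1$ changes $r$ and $N$ by constant factors, so (M) persists with a slightly larger $\gamma$.

In case (G), let $\xi'=\xi_2-\xi_1$ and $x'=x_2-x_1$. Let $\Gamma(\beta,v)$ be the expectation of the average in \eqref{depth}. By Lemma \ref{l:vc}, this average is uniformly within $C\sqrt M\,r$ of $\Gamma$. Since $\xi'$ is symmetric, $\Gamma(\beta^*,\cdot)=0$. The definition of $\tilde\beta$ then gives $\Gamma(\tilde\beta,\Delta)\le C\sqrt M\,r$.

For $0<a\le1$, cover $[-2,2]$ by at most $5/a$ disjoint half-open intervals of length $a$. By the Cauchy--Schwarz inequality, $\xi_1$ and $\xi_2$ fall in a common one with probability at least $(3/4)^2a/5$. So $\Pb(|\xi'|<a)\ge a/9$. For fixed $v\ne0$, $\langle x',v\rangle$ has second moment $2\|v\|_2^2$ and $L_p$ norm at most $2K\|v\|_2$. H\"older's inequality gives $\Pb(|\langle x',v\rangle|\ge\|v\|_2)\ge1/C$. By the symmetry of $\xi'$,
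\[\Gamma(\beta^*-v,v)\ge\Pb(|\xi'|<|\langle x',v\rangle|)\ge\min\{\|v\|_2,1\}/C .\]
Taking $v=\Delta$ proves the claim.

\subsubsection{Step 2: the score}
Condition on the first part. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} says that an empirical distribution function of $n_2$ points has uniform error above $a$ with probability at most $2e^{-2n_2a^2}$. So, with probability at least $1-\delta/10$, this error is at most $Cr$ for the residuals of the second part.

For $\psi\in\Psi_M$ and $F\in\{\psi',\psi^2\}$, Lemma \ref{l:spline} bounds the total variation of $F$ by $16M^4$. It also gives $|\E F(\xi+x^\top\Delta)-\E F(\xi)|\le4M^3\|\Delta\|_2$. After integration by parts, the average of $F(\hat\xi_i)$ equals $\E F(\xi)+\omega$, uniformly in $\psi$. Now condition on the second part too, and let $\hat V$ be the average of $\hat\psi(\hat\xi_i)^2$ over it. Then
\[\hat\I=\I_M+\omega,\qquad\hat A=\E\hat\psi'(\xi)+\omega,\qquad\hat V=\E\hat\psi(\xi)^2+\omega .\]
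In particular, $\hat\sigma=(1+\omega)\I_M^{-1/2}$ and $1/(3M)\le\hat\sigma\le6$. From $2\hat A=\hat\I+\hat V$ we get $\hat A\hat\sigma\ge\max\{1/12,\hat V^{1/2}\}$. Hence $|a_i|\le12M\le M^2$.

Let $\kappa=\min\{1,p-2\}$. By Lemma \ref{l:spline}, for all real $u$,
\[|\hat\psi(\xi+u)^2-\hat\psi(\xi)^2|\le CM^3|u|^\kappa,\qquad|\hat\psi(\xi+u)-\hat\psi(\xi)-\hat\psi'(\xi)u|\le CM^3|u|^{1+\kappa}.\]
Take $u=x^\top\Delta$, and use independence, isotropy and H\"older's inequality with $2+\kappa\le p$. For an observation in the third part, a unit vector $v$ and $\mu=\E a_ix_i$, we obtain
\begin{align}\label{onestep}
\E a_i^2\langle x_i,v\rangle^2\le\frac{\hat V+\omega}{(\hat A\hat\sigma)^2}\le1+\omega,\qquad
\Big\|\mu-\frac\Delta{\hat\sigma}\Big\|_2\le\frac{\omega\|\Delta\|_2+CM^3\|\Delta\|_2^{1+\kappa}}{\hat A\hat\sigma}=\omega r .
\end{align}
Thus \eqref{mult} holds. Below we write $\beta^\circ=\beta^*/\hat\sigma$ and $r_*=\sqrt2\,r_\delta+10\e r$.

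\subsubsection{Step 3(a): cases (E) and (M)}
Put $g=\hat\mu-\Delta/\hat\sigma$, so that $\hat\beta/\hat\sigma=\soft_\lambda(\beta^\circ+g)$. By Proposition \ref{p:grad}, \eqref{onestep} and \eqref{W}, $W_\lambda(g)\le r_*$. The vector $\soft_\lambda(\beta^\circ+g)-\beta^\circ$ differs from $g_S+\soft_\lambda(g_{S^c})$ only on $S$, by at most $\lambda$ in each coordinate. Therefore
\[\|\hat\beta-\beta^*\|_2\le\hat\sigma(r_*+\lambda\sqrt s)\le\hat\sigma(\sqrt2+20\e)r,\]
which proves the theorem in these cases.

\subsubsection{Step 3(b): case (G)}
Work on the event of Proposition \ref{p:lin}. Put $\hat J=\tilde S\cup\hat T$, $J=\hat J\cup S$, $b=\tilde\beta/\hat\sigma+\hat\mu^J$ and $g=b-\beta^\circ$. As $\Delta\in\R^J$, we have $g=(\hat\mu^J-\mu_J)+(\mu-\Delta/\hat\sigma)_J$, so $W_\lambda(g)\le r_*$. For every $T\subset J$,
\begin{align}\label{consistent}
\|\hat\mu^T-(\hat\mu^J)_T\|_2\le\rho_T+\rho_J\le\omega r .
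\end{align}
In particular, $\|\hat\beta/\hat\sigma-\soft_\lambda(b_{\hat J})\|_2\le\omega r$.

We next control the missed coordinates $U=S\setminus\hat J$. The set $\hat T\setminus S$ has at least $s/\e^2$ elements, and $b=g$ on it. Let $U'$ consist of its $|U|$ elements with the smallest $|b_j|$. Then
\[\|b_{U'}\|_2\le\lambda\sqrt{|U|}+\|\soft_\lambda(g_{U'})\|_2\le\lambda\sqrt{|U|}+\e r_* .\]
The set $T'=(\hat T\setminus U')\cup U$ competes in the definition of $\hat T$, and $b=\hat\mu^J$ outside $\tilde S$. So \eqref{consistent} gives $\|b_{T'}\|_2\le\|b_{\hat T}\|_2+\omega r$. Moreover,
\[\|b_{\hat T}\|_2\le\|\hat\mu^J\|_2\le\|\Delta\|_2/\hat\sigma+r_*+\lambda\sqrt{|J|}\le CM^2r .\]
Hence $\|b_U\|_2^2-\|b_{U'}\|_2^2=\|b_{T'}\|_2^2-\|b_{\hat T}\|_2^2\le\omega r^2$, and so $\|b_U\|_2\le\lambda\sqrt{|U|}+2\e r$.

Finally, $\soft_\lambda(b_{\hat J})-\beta^\circ=g_S+\soft_\lambda(g_{S^c})-u$, where $u\in\R^S$, $u_U=b_U$, and $|u_j|\le\lambda$ on $S\setminus U$. Thus $\|u\|_2\le\lambda\sqrt s+2\e r$, and
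\[\|\hat\beta-\beta^*\|_2\le\hat\sigma(r_*+\lambda\sqrt s+2\e r+\omega r)\le\hat\sigma(\sqrt2+23\e)r .\]
Since $\hat\sigma=(1+\omega)\I_M^{-1/2}$, the proof is complete.\qed

\subsection{Proof of Theorem \ref{t:lower}}
Rescale so that $\I=1$, and put $A=s\log(d/s)$. Here $o(1)$ refers to $c\to0$, which forces $A\to\infty$. For two laws, write $\mathcal H_\alpha(P,P')=\int(dP)^\alpha(dP')^{1-\alpha}$. Let $P_\beta$ be the law of the sample when $\beta^*=\beta$. By Proposition \ref{p:renyi}(a), for fixed $\alpha\in(0,1)$ and $\|\beta-\beta'\|_2\le3r$,
\begin{align}\label{affinity}
\mathcal H_\alpha(P_\beta,P_{\beta'})=\exp\big(-(1+o(1))\,\alpha(1-\alpha)\,n\|\beta-\beta'\|_2^2/2\big).
\end{align}

\subsubsection{Step 1: a weak signal cannot be located}
Take $s$ disjoint blocks of $\lfloor d/s\rfloor$ coordinates. Draw $j_q$ uniformly from block $q$, independently for $q\le s$. Let $u$ be the unit vector with entries $s^{-1/2}$ at $j_1,\dots,j_s$. Let $\Q_R$ be the joint law of these indices and the sample when $\beta^*=Ru$. Put
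\[R_0=(1-\e)\sqrt2\,r_{d,s},\qquad F=\{\langle\hat\beta,u\rangle>2\e\|\hat\beta\|_2\}.\]
On $F^c$, for every $R>0$,
\begin{align}\label{far}
\|\hat\beta-Ru\|_2^2\ge\|\hat\beta\|_2^2-4\e R\|\hat\beta\|_2+R^2\ge(1-4\e^2)R^2\ge(1-\e)^2R^2 .
\end{align}
We claim that, for a constant $\kappa\in(0,1)$ depending only on $\e$ and $p$,
\begin{align}\label{nothing}
\Q_{R_0}(F)\le e^{-\kappa A}.
\end{align}

The list $\mathcal L=\{j:|\hat\beta_j|>\e\|\hat\beta\|_2/\sqrt s\}$ has at most $s/\e^2$ elements, and
\[\langle\hat\beta,u\rangle\le\|\hat\beta\|_2\Big(\e+\sqrt{\#\{q:j_q\in\mathcal L\}/s}\Big).\]
So $F$ is contained in the union of the events $F_{\mathcal B}=\{j_q\in\mathcal L\text{ for all }q\in\mathcal B\}$, where $\mathcal B$ ranges over the sets of $m=\lceil\e^2s\rceil$ blocks.

Fix $\mathcal B$, and fix $\alpha\in(1,p/2)$ with $\alpha(1-\e^2)\le1$. Let $b=R_0\sqrt{m/s}$. Define $\bar\Q$ like $\Q_{R_0}$, except that the entries $j_q$, $q\in\mathcal B$, of $\beta^*$ are set to zero and the noise has the density $\bar f_b$ of Proposition \ref{p:renyi}(b). Under $\bar\Q$, these $m$ indices are independent of the sample. By the inequality of arithmetic and geometric means,
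\[\bar\Q(F_{\mathcal B})\le\Big(\frac{s}{\e^2m\lfloor d/s\rfloor}\Big)^m\le\Big(\frac{2s}{\e^4d}\Big)^m .\]
Given the indices, the two regression functions differ by $bU$, where $U$ is the projection of $x$ on a unit vector. Proposition \ref{p:renyi}(b) gives
\[\log\mathcal H_\alpha(\Q_{R_0},\bar\Q)\le(1+\e)\alpha(\alpha-1)nb^2/2\le(\alpha-1)(1-\e)\,m\log(d/s).\]
By H\"older's inequality,
\[\Q_{R_0}(F_{\mathcal B})\le\mathcal H_\alpha(\Q_{R_0},\bar\Q)^{1/\alpha}\,\bar\Q(F_{\mathcal B})^{(\alpha-1)/\alpha}\le\big(2\e^{-4}(s/d)^\e\big)^{m(\alpha-1)/\alpha}.\]
There are at most $2^s$ sets $\mathcal B$. For large $d/s$, this proves \eqref{nothing} with $\kappa=\e^3(\alpha-1)/(2\alpha)$.

\subsubsection{Step 2: the case $t\le A/\e^2$}
First let $t\le\e^2A$, so that $r\le(1+\e)r_{d,s}$. Take $R=R_0$. By \eqref{far} and \eqref{nothing}, the error is at least $(1-\e)R_0\ge(1-3\e)\sqrt2\,r$ with $\Q_{R_0}$-probability at least $1-e^{-\kappa A}>1/2\ge\delta$.

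Next let $\e^2A<t\le A/\e^2$. Take $R=(1-\e)\sqrt2\,r$, so that $n(R-R_0)^2/2=(1-\e)^2t$. Now let $\alpha=1-\kappa\e^2/4$. By \eqref{affinity},
\[\mathcal H:=\mathcal H_\alpha(\Q_{R_0},\Q_R)\ge e^{-(1-\alpha)(1-\e)t}\ge e^{-\kappa A/4}.\]
H\"older's inequality on $F$ and on $F^c$ gives $\mathcal H\le\Q_{R_0}(F)^\alpha+\Q_R(F^c)^{1-\alpha}$. The first term is at most $e^{-\kappa A/2}\le\mathcal H/2$. Since $t$ is large,
\[\Q_R(F^c)\ge2^{-1/(1-\alpha)}e^{-(1-\e)t}>\delta .\]
On $F^c$ the error is at least $(1-\e)^2\sqrt2\,r$, by \eqref{far}. In both subcases, the probability is an average over $s$-sparse vectors $\beta^*$, so it exceeds $\delta$ for one of them.

\subsubsection{Step 3: the case $t>A/\e^2$}
Let $R=(1-\e)\sqrt2\,r_\delta\ge(1-3\e)\sqrt2\,r$. Let $\beta_\pm=(\pm R,0,\dots,0)$, with sample densities $p_\pm$. Put $\eta=\e/4$ and $T=2nR^2=4(1-\e)^2t$. Distinguishing whether or not $|\log(p_+/p_-)|\le2\eta T$, we get
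\[\sqrt{p_+p_-}\le e^{\eta T}\min\{p_+,p_-\}+e^{-2\eta^2T}\Big(p_+^{\frac12+\eta}p_-^{\frac12-\eta}+p_+^{\frac12-\eta}p_-^{\frac12+\eta}\Big).\]
By \eqref{affinity}, the left side integrates to $e^{-(1/4+o(1))T}$. The last term integrates to at most $2e^{-(1/4+\eta^2+o(1))T}$, which is less than half of that because $T$ is large. Therefore
\[\int\min\{p_+,p_-\}\ge\tfrac12e^{-(1/4+\eta+o(1))T}=\tfrac12e^{-(1+\e+o(1))(1-\e)^2t}>2\delta .\]
The events $\{\|\hat\beta-\beta_\pm\|_2<R\}$ are disjoint. So the two probabilities $P_{\beta_\pm}(\|\hat\beta-\beta_\pm\|_2\ge R)$ sum to more than $2\delta$, and one of them exceeds $\delta$.\qed

\end{document}
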